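\documentclass[twoside,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,cite}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newtheorem{cor}{\bf Corollary}
\newtheorem{example}{\bf Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\ran}{range}

\begin{document}
\title{\bf A lower bound for the semi-convergence factor of the modified generalized shift-splitting method with a symmetric-part shift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
The modified generalized shift-splitting (MGSS) method of Salkuyeh and Rahimian is studied for real saddle point problems with a nonsymmetric positive definite $(1,1)$-block $A$ and a constraint matrix of rank $r$. The first shift is $H=\alpha(A+A^T)$, as in their experiments, and the second shift $Q$ is an arbitrary symmetric positive definite matrix. Let $\vartheta$ be the semi-convergence factor and $\eta=\rho((A+A^T)^{-1}(A-A^T))$. It is proved that
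\[
\frac{2\vartheta}{1-\vartheta^2}\geqslant \eta-\frac{\log r+\log(8+\log r)+2}{2\pi}
\]
for every such problem, every $\alpha>0$ and every $Q$. One choice of $\alpha$ and $Q$ always makes the left-hand side at most $\sqrt{4\eta^2+3}$. Explicit singular examples show that the coefficient $1/(2\pi)$ of $\log r$ is best possible for each prescribed $\vartheta$. In particular, with this $H$, the largest $\eta$ compatible with finite termination is $\frac1{2\pi}\log r+O(\log\log r)$. The coefficient is half of the one given by the best unstructured perturbation bound, and it is obtained from a trace inequality for saddle point matrices.

\section{Introduction}

The subject of this paper is the consistent linear system
\begin{equation}\label{sys}
\mathcal{A}u\equiv\begin{pmatrix}A&B^T\\-B&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=b.
\end{equation}
Here $A\in\mathbb{R}^{n\times n}$ is positive definite, meaning that $A+A^T$ is symmetric positive definite (SPD), and $B\in\mathbb{R}^{m\times n}$ has rank $r$, with $1\leqslant r\leqslant m\leqslant n$. The system is singular when $r<m$, as happens for enclosed incompressible flows.

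Bai et al.\ in \cite{BYS} introduced the shift-splitting of a non-Hermitian positive definite matrix, and Cao et al.\ in \cite{CDN} carried it over to saddle point problems. The generalized shift-splitting (GSS) method uses two scalar shifts. It was analyzed for nonsymmetric $A$ by Cao et al.\ in \cite{CLY}, and for singular systems by Cao and Miao in \cite{CM}. Salkuyeh and Rahimian in \cite{SR} allowed SPD matrices $H$ and $Q$ as shifts. Their MGSS method is
\begin{equation}\label{mgss}
(\Omega+\mathcal{A})u^{(k+1)}=(\Omega-\mathcal{A})u^{(k)}+2b,\qquad \Omega=\diag(H,Q),
\end{equation}
with iteration matrix $\Gamma=(\Omega+\mathcal{A})^{-1}(\Omega-\mathcal{A})$. They proved that it is always semi-convergent. In particular,
\[
\vartheta=\vartheta(\Gamma)=\max\{|\lambda|:\lambda\in\sigma(\Gamma),\ \lambda\neq1\}<1.
\]
In all their computations they took
\begin{equation}\label{shifts}
H=\alpha(A+A^T),\qquad Q=\alpha I+\beta BB^T,\qquad \alpha,\beta>0.
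\end{equation}
Following Ren et al.\ \cite{RCN}, they also derived eigenvalue bounds for symmetric $A$. Inclusion regions for related preconditioners were later given by Huang et al.\ in \cite{HWXC} and by Ahmad and Khatun in \cite{AK}. These results do not tell how small $\vartheta$ can be made, and we know of no earlier lower bound for $\vartheta$ that holds for all $Q$.

In this paper we keep $H=\alpha(A+A^T)$ and ask how far the inequality $\vartheta<1$ can be improved by choosing $\alpha$ and an arbitrary, possibly dense, SPD matrix $Q$. The answer is stated in terms of
\[
\tau=\frac{2\vartheta}{1-\vartheta^2},\qquad
\eta=\rho\big((A+A^T)^{-1}(A-A^T)\big),\qquad
\ell(x)=\frac{\log x+\log(8+\log x)+2}{2\pi}.
\]
Since $\tau\leqslant1/\log(1/\vartheta)\leqslant\sqrt{1+\tau^2}$, the quantity $\tau$ is essentially the asymptotic number of iterations that reduces the error by the factor $e$. The number $\eta$ measures the nonsymmetry of $A$ and plays the part of a Reynolds number. We prove that each individual problem \eqref{sys} satisfies
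\begin{equation}\label{main}
\eta-\ell(r)\ \leqslant\ \inf_{\alpha,\,Q}\tau\ \leqslant\ \sqrt{4\eta^2+3}.
\end{equation}
Without the constraints the optimum would be exactly $\tau=\eta$, so one might expect the term $\ell(r)$ to be unnecessary. This is not so. For every $\tau_0\geqslant0$ and every even $r$ we construct a singular problem on which shifts of the form \eqref{shifts} give $\tau=\tau_0$, although $\eta\geqslant\tau_0+\frac1{2\pi}\log(r/2)$. Thus the second shift can compensate for an unbounded amount of nonsymmetry, and the largest such amount is asymptotic to $\frac1{2\pi}\log r$.

The closest earlier results belong to perturbation theory. Kahan in \cite{K73,K75} showed that a non-Hermitian perturbation can move the ordered eigenvalues of a Hermitian matrix by a logarithmic multiple of its norm. Pokrzywa in \cite{Po} found the best bound for the distance between the eigenvalues of a Hermitian matrix $W$ and the real parts of those of $W+iP$, in terms of the eigenvalues of the Hermitian matrix $P$. Applied to the reduced matrix of Section \ref{S2}, his bound gives the left inequality of \eqref{main} with $\frac1\pi\log r+O(1)$ in place of $\ell(r)$. To reach the correct coefficient we use that $\mathcal{A}$ is real and has a zero $(2,2)$-block. The main tool is a theorem of Hein\"avaara \cite{He}, which extends Stahl's solution \cite{St} of the Bessis--Moussa--Villani conjecture. Our results concern the iteration \eqref{mgss} and the eigenvalues of the preconditioned matrix. They are not lower bounds for GMRES.

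We write $M_\pm=\frac12(M\pm M^T)$ for a real square matrix $M$. The spectrum, the spectral radius and the spectral condition number are $\sigma(\cdot)$, $\rho(\cdot)$ and $\kappa(\cdot)$, and $\sigma_1(\cdot)\geqslant\sigma_2(\cdot)\geqslant\cdots$ are the singular values. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ stand for the $2$-norm and the Frobenius norm, and $\|M\|_\Omega=\|\Omega^{1/2}M\Omega^{-1/2}\|$. Logarithms are natural.

Section \ref{S2} brings the iteration matrix to a convenient form. The bounds \eqref{main} are proved in Section \ref{S3}. Section \ref{S4} contains the extremal problems and the consequences for the preconditioned matrix. Two examples are given in Section \ref{S5}, and Section \ref{S6} states what remains open.

\section{The MGSS iteration matrix}\label{S2}

For any SPD shifts put
\[
\hat{\mathcal{A}}=\Omega^{-1/2}\mathcal{A}\Omega^{-1/2},\qquad
\hat\Gamma=\Omega^{1/2}\Gamma\Omega^{-1/2}=(I+\hat{\mathcal{A}})^{-1}(I-\hat{\mathcal{A}}),\qquad
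\hat B=Q^{-1/2}BH^{-1/2}.
\]
The matrix $K=A_+^{-1/2}A_-A_+^{-1/2}$ is real and skew-symmetric. Apart from one zero when $n$ is odd, its eigenvalues are $\pm i\eta_k$, where
\[
\eta=\eta_1\geqslant\eta_2\geqslant\cdots\geqslant\eta_{\lfloor n/2\rfloor}\geqslant0.
\]
Now let $H=\alpha(A+A^T)$ and $a=1/(2\alpha)$. Then
\begin{equation}\label{Ahat}
\hat{\mathcal{A}}=\begin{pmatrix}a(I+K)&\hat B^T\\-\hat B&0\end{pmatrix}.
\end{equation}
An orthogonal transformation of $\mathbb{R}^m$ annihilates the last $m-r$ rows of $\hat B$. Hence $\hat{\mathcal{A}}$ is orthogonally similar to $\diag(aT,0)$, where
\begin{equation}\label{T}
T=\begin{pmatrix}I+K&G^T\\-G&0\end{pmatrix},\qquad G\in\mathbb{R}^{r\times n},\quad \operatorname{rank}(G)=r.
\end{equation}
We list the eigenvalues of $T$, with algebraic multiplicities, as
\[
\zeta_j=1-p_j+i\omega_j,\qquad p_j,\omega_j\in\mathbb{R},\quad j=1,\ldots,n+r,
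\]
and set $\omega=\max_j|\omega_j|$.

\begin{lem}\label{L1}
Assume that $A$ is positive definite, $H=\alpha(A+A^T)$ with $\alpha>0$, and $Q$ is SPD. Then $0\leqslant p_j<1$, $\sum_jp_j=r$ and
\begin{equation}\label{tau}
\sqrt{1+\tau^2}=\max_j\frac{1+|a\zeta_j|^2}{2\Re(a\zeta_j)}.
\end{equation}
Moreover, $\tau\geqslant\omega$.
\end{lem}
\begin{proof}
If $(v;w)$ is a unit eigenvector of $T$ for $\zeta_j$, then $1-p_j=\|v\|^2$. Here $v\neq0$, since $v=0$ would give $G^Tw=0$ and so $w=0$. From $\tr T=n$ we get $\sum_jp_j=r$. The eigenvalues of $\Gamma$ other than $1$ are $\lambda_j=(1-a\zeta_j)/(1+a\zeta_j)$, and
\[
\frac{1+|\lambda_j|^2}{1-|\lambda_j|^2}=\frac{1+|a\zeta_j|^2}{2\Re(a\zeta_j)}\geqslant\frac{|\zeta_j|}{\Re(\zeta_j)}\geqslant\sqrt{1+\omega_j^2}.
\]
The maximum of the left-hand side is $(1+\vartheta^2)/(1-\vartheta^2)=\sqrt{1+\tau^2}$.
\end{proof}

The next section relies on the following result.

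\begin{lem}[{Hein\"avaara \cite[Corollary 1.2]{He}}]\label{L2}
Let $S,C\in\mathbb{C}^{n\times n}$ be Hermitian, with $C$ positive semidefinite. If $f:\mathbb{R}\to\mathbb{R}$ is smooth and $f^{(k)}\geqslant0$, then the function $\varepsilon\mapsto\tr f(S+\varepsilon C)$ is smooth and its $k$th derivative is nonnegative.
\end{lem}

\section{Semi-convergence rate of the MGSS method}\label{S3}

With $K$ and $G$ as in Eq.\ \eqref{T}, define $S=-iK$ and $C=G^TG$. The matrix $S$ is Hermitian with $\|S\|=\eta$, the matrix $C$ is positive semidefinite, and
\begin{equation}\label{real}
S^T=-S,\qquad C^T=C.
\end{equation}
The measures in the next lemma are, up to normalization, the higher-order spectral shift measures of the pair $(S,C)$.

\begin{lem}\label{L3}
For each $k\geqslant1$ there is a positive measure $\xi_k$ on $[-\eta,\eta]$, symmetric about $0$ and of total mass $\tr C^k$, such that
\begin{equation}\label{xi}
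\tr\big[(C(sI-S)^{-1})^k\big]=\int\frac{d\xi_k(v)}{(s-v)^k},\qquad s>\eta.
\end{equation}
\end{lem}
\begin{proof}
For a smooth $g:\mathbb{R}\to\mathbb{R}$ choose $f$ with $f^{(k)}=g$ and put
\[
\mathcal{L}(g)=\frac{d^k}{d\varepsilon^k}\tr f(S+\varepsilon C)\Big|_{\varepsilon=0}.
\]
The derivative exists because the eigenvalues of $S+\varepsilon C$ can be chosen analytic in $\varepsilon$. It does not depend on the choice of $f$, since a polynomial of degree less than $k$ contributes zero. The functional $\mathcal{L}$ is linear, it is positive by Lemma \ref{L2}, and $\mathcal{L}(1)=\tr C^k$. If $g$ vanishes near $[-\eta,\eta]$, then $f$ can be chosen to vanish there too, and $\mathcal{L}(g)=0$. It follows that
\[
|\mathcal{L}(g)|\leqslant\mathcal{L}(1)\max_{[-\eta,\eta]}|g|.
\]
By the Riesz representation theorem, $\mathcal{L}(g)=\int g\,d\xi_k$ for a positive measure $\xi_k$ on $[-\eta,\eta]$.

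Write $\check f(v)=f(-v)$. Transposition and Eq.\ \eqref{real} give $\tr f(S+\varepsilon C)=\tr\check f(S-\varepsilon C)$. Differentiating $k$ times we obtain $\mathcal{L}(g)=\mathcal{L}(\check g)$, so $\xi_k$ is symmetric. Finally, take $f(v)=-\log(s-v)$ near $[-\eta,\eta]$. Then $g(v)=(k-1)!\,(s-v)^{-k}$ there, and for small $\varepsilon$
\[
\tr f(S+\varepsilon C)=-\log\det(sI-S)+\sum_{l\geqslant1}\frac{\varepsilon^l}{l}\tr\big[(C(sI-S)^{-1})^l\big].
\]
This proves Eq.\ \eqref{xi}.
\end{proof}

The following inequality says that $\tr\sin(t(T-\frac12I))$ is never smaller than its value for $G=0$. Its range of validity, $t\leqslant2\pi$, is the source of the coefficient $1/(2\pi)$.

\begin{thm}\label{T1}
Let $T$ be a real matrix of the form \eqref{T} with $K^T=-K$. Then, for $0\leqslant t\leqslant2\pi$,
\begin{equation}\label{trace}
\sum_{j=1}^{n+r}\cosh(t\omega_j)\sin\Big(\frac t2-tp_j\Big)\geqslant\sin\Big(\frac t2\Big)\big(\tr\cosh(tS)-r\big).
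\end{equation}
\end{thm}
\begin{proof}
The matrix
\begin{equation}\label{Z}
Z=-i(T-I)=\begin{pmatrix}S&-iG^T\\ iG&iI\end{pmatrix}
\end{equation}
has the eigenvalues $\omega_j+ip_j$. For large real $s$, a Schur complement gives
\[
\det(sI-Z)=(s-i)^r\det(sI-S)\det\Big(I-\frac{C(sI-S)^{-1}}{s-i}\Big).
\]
We expand the logarithm of the last factor, use Eq.\ \eqref{xi} and differentiate. This yields
\begin{equation}\label{res}
\tr(sI-Z)^{-1}=\frac r{s-i}+\tr(sI-S)^{-1}-\sum_{k\geqslant1}\frac1k\,\frac{d}{ds}\int\frac{d\xi_k(v)}{(s-i)^k(s-v)^k}.
\end{equation}
By the convolution theorem, $(s-i)^{-k}(s-v)^{-k}$ is the Laplace transform of
\[
t\mapsto\frac{t^{2k-1}}{((k-1)!)^2}\int_0^1\big(p(1-p)\big)^{k-1}e^{itp}e^{t(1-p)v}\,dp,
\]
and $-d/ds$ corresponds to multiplication by $t$. Inverting the transforms in Eq.\ \eqref{res} and using the symmetry of $\xi_k$, we find for $t\geqslant0$
\begin{equation}\label{exp}
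\tr e^{tZ}=re^{it}+\tr e^{tS}+\int_0^1e^{itp}\phi_t(p)\,dp,
\end{equation}
where
\[
\phi_t(p)=\sum_{k\geqslant1}\frac{t^{2k}\big(p(1-p)\big)^{k-1}}{k!\,(k-1)!}\int\cosh\big(t(1-p)v\big)\,d\xi_k(v).
\]
All terms of this series are nonnegative, and $\tr C^k\leqslant r\|G\|^{2k}$ gives $\phi_t(p)\leqslant rt\|G\|e^{t(\eta+2\|G\|)}$. This justifies the termwise transformation for large $s$ and the use of the uniqueness theorem for Laplace transforms.

The factor $p(1-p)$ is unchanged by $p\mapsto1-p$, whereas $\cosh(t(1-p)v)$ is nonincreasing in $p$. Since the $\xi_k$ are positive,
\[
\phi_t(p)\geqslant\phi_t(1-p),\qquad 0\leqslant p\leqslant\tfrac12.
\]
Multiplying Eq.\ \eqref{exp} by $-e^{-it/2}$ and taking imaginary parts, we get
\begin{align*}
\sum_je^{t\omega_j}\sin\Big(\frac t2-tp_j\Big)={}&\sin\Big(\frac t2\Big)(\tr e^{tS}-r)\\
&+\int_0^{1/2}\sin\Big(\frac t2-tp\Big)\big(\phi_t(p)-\phi_t(1-p)\big)\,dp.
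\end{align*}
For $t\leqslant2\pi$ the integrand is nonnegative. The spectrum of $T$ is invariant under conjugation and that of $S$ under a change of sign. Therefore both exponentials can be replaced by hyperbolic cosines, and \eqref{trace} follows.
\end{proof}

We now prove the lower bound. It holds for the smaller $\eta_k$ as well, with a smaller logarithmic term.

\begin{thm}\label{T2}
Assume that $A\in\mathbb{R}^{n\times n}$ is positive definite and $B\in\mathbb{R}^{m\times n}$ has rank $r\geqslant1$. Let $H=\alpha(A+A^T)$ with $\alpha>0$, and let $Q$ be any SPD matrix. Then
\[
\tau\geqslant\omega\geqslant\eta_k-\ell(r/k),\qquad 1\leqslant k\leqslant\min\{r,n/2\}.
\]
In particular, $\tau\geqslant\eta-\ell(r)$.
\end{thm}
\begin{proof}
The first inequality is in Lemma \ref{L1}. Fix $0<t<2\pi$. We insert $\sin(t/2-tp_j)\leqslant\sin(t/2)+tp_j$ into \eqref{trace} and use $\sum_jp_j=r$. This gives
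\begin{equation}\label{step1}
\tr\cosh(tS)\leqslant r+\sum_j\cosh(t\omega_j)+\frac{rt}{\sin(t/2)}\cosh(t\omega).
\end{equation}

The sum in \eqref{step1} has $n+r$ terms, and we next remove the dependence on $n$. Let $\psi$ be the even convex function that equals $\cosh(tv)$ for $|v|\leqslant\omega$ and is continued by its tangent lines. Then $1\leqslant\psi(v)\leqslant\cosh(tv)$, and for $h\geqslant0$
\begin{align}
\psi(\omega+h)&\leqslant(1+th)\cosh(t\omega),\label{psi1}\\
\cosh(t(\omega+h))-\psi(\omega+h)&\geqslant(\cosh(th)-1)\cosh(t\omega).\label{psi2}
\end{align}
Write the matrix in Eq.\ \eqref{Z} as $Z=W+iP$, where $W$ is Hermitian and $P=\diag(0,I_r)$. In an orthonormal basis that makes $Z$ triangular, corresponding off-diagonal entries of $W$ and $P$ have equal moduli. In that basis, therefore,
\[
W=\diag(\omega_j)+F,\qquad \|F\|_F\leqslant\|P\|_F=\sqrt r,
\]
where $F$ has zero diagonal. By Jensen's inequality,
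\[
\sum_j\cosh(t\omega_j)=\sum_j\psi(\omega_j)\leqslant\tr\psi(W)=\sum_{j=1}^{n+r}\psi(\sigma_j(W)).
\]
We have $\sigma_j(W)\leqslant\omega+\sigma_j(F)$. By \eqref{psi1} and the Cauchy--Schwarz inequality, the first $2r$ terms of the last sum add up to at most $(2+\sqrt2\,t)\,r\cosh(t\omega)$. The matrix $W-\diag(S,0)$ has rank $2r$, so $\sigma_{2r+j}(W)\leqslant\sigma_j(S)$ for $1\leqslant j\leqslant n-r$. Since $\psi\geqslant1$, the remaining terms add up to at most $\tr\psi(S)-r$. Substituting these estimates in \eqref{step1}, we obtain
\begin{equation}\label{step2}
\tr\big(\cosh(tS)-\psi(S)\big)\leqslant r\Big(2+\sqrt2\,t+\frac t{\sin(t/2)}\Big)\cosh(t\omega).
\end{equation}

Put $d=\eta_k-\omega$, $D=2\pi d$ and $L=\log(r/k)\geqslant0$. We may assume that $D>1$, because $2\pi\ell(r/k)>2$. At least $2k$ eigenvalues of $S$ have modulus $\omega+d$ or more. By \eqref{psi2}, the left-hand side of \eqref{step2} is at least $k(e^{td}-2)\cosh(t\omega)$. As $r/k\geqslant1$ and $4+2\sqrt2\,\pi<13$, it follows that
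\[
e^{td}\leqslant\frac rk\Big(13+\frac t{\sin(t/2)}\Big).
\]
Choose $t=2\pi(1-1/D)$. Then $td=D-1$, and the inequality $\sin(\pi x)\geqslant\pi x(1-x)$ on $[0,1]$ gives $t/\sin(t/2)\leqslant2D$. Hence
\begin{equation}\label{D}
D-\log(13+2D)\leqslant1+L.
\end{equation}
The left-hand side increases with $D$. The value $D_0=L+\log(8+L)+2$ violates \eqref{D}, because
\[
13+2D_0=17+2L+2\log(8+L)<e\,(8+L).
\]
Indeed, this holds at $L=0$, and the right-hand side has the larger derivative. Therefore $D<D_0=2\pi\ell(r/k)$.
\end{proof}

When $\eta$ is large compared with $\ell(r)$, Theorem \ref{T2} is attained within a factor close to two on every problem. We show this with a second shift of Schur complement type, a device familiar from the preconditioned HSS method \cite{BGP}.

\begin{thm}\label{T3}
Assume that $A$ is positive definite and $B$ has rank $r\geqslant1$. Let $\Pi$ be the orthogonal projector onto $\nul(B^T)$, and take
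\[
\alpha=\tfrac14\sqrt{1+\eta^2},\qquad H=\alpha(A+A^T),\qquad Q=BH^{-1}B^T+\Pi.
\]
Then $\tau\leqslant\sqrt{4\eta^2+3}$.
\end{thm}
\begin{proof}
The matrix $Q$ is SPD and $\hat B\hat B^T=I-\Pi$. Hence $R=\hat B^T\hat B$ is an orthogonal projector. Also $a^2(1+\eta^2)=4$. Let $z\neq0$ be an eigenvalue of the matrix \eqref{Ahat}, with eigenvector $(v;w)$. Then $w=-z^{-1}\hat Bv$, so we may assume that $\|v\|=1$, and
\[
a(I+K)v=zv+z^{-1}Rv.
\]
Put $c=v^*Rv=\|Rv\|^2\in[0,1]$. Taking first the real part of the inner product with $v$, and then the squared norm, we get
\[
a=\Re(z)\Big(1+\frac c{|z|^2}\Big),\qquad 4\geqslant|z|^2-2c+\frac c{|z|^2}.
\]
Consequently
\[
\frac{1+|z|^2}{2\Re(z)}=\frac{1+c+|z|^2+c|z|^{-2}}{2a}\leqslant\frac{5+3c}{2a}\leqslant\frac4a=2\sqrt{1+\eta^2}.
\]
The result follows from Eq.\ \eqref{tau}.
\end{proof}

Theorems \ref{T2} and \ref{T3} together give \eqref{main}. They describe the asymptotic rate. During the first iterations there is no logarithmic gain, as the next theorem shows. It applies to all first shifts $H$.

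\begin{thm}\label{T4}
Assume that $A$ is positive definite with $\eta>0$, and let $H$ and $Q$ be any SPD matrices. Put $\chi=\kappa(H^{-1/2}A_+H^{-1/2})$ and $\Gamma^\infty=\lim_{k\to\infty}\Gamma^k$. Then
\[
\|\Gamma^k-\Gamma^\infty\|_\Omega\geqslant1-\frac{2k\chi}{\eta},\qquad k=0,1,2,\ldots.
\]
In particular, if $H=\alpha(A+A^T)$, then at least $\eta/4$ iterations are needed to halve the $\Omega$-norm of the error for all initial guesses.
\end{thm}
\begin{proof}
The limit $\Gamma^\infty$ exists because the method is semi-convergent \cite{SR}. Let $a_0\leqslant a_1$ be the extreme eigenvalues of $H^{-1}A_+$. Then $\|\hat{\mathcal{A}}_+\|=a_1$ and $\|\hat{\mathcal{A}}_-\|\geqslant\|H^{-1/2}A_-H^{-1/2}\|\geqslant a_0\eta$. Choose a unit vector $v$ with $\hat{\mathcal{A}}_-v=isv$ and $s\geqslant a_0\eta$, and put $\gamma=(1-is)/(1+is)$. Since $\hat{\mathcal{A}}_+$ is positive semidefinite, $(I+\hat{\mathcal{A}})^{-1}$ and $\hat\Gamma$ are contractions. From
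\[
\hat\Gamma v-\gamma v=-\frac2{1+is}(I+\hat{\mathcal{A}})^{-1}\hat{\mathcal{A}}_+v
\]
we get $\|\hat\Gamma v-\gamma v\|\leqslant2\chi/\eta$, and by induction $\|\hat\Gamma^kv-\gamma^kv\|\leqslant2k\chi/\eta$.

The limit of $\hat\Gamma^k$ is a contractive, and hence orthogonal, projector onto $\nul(\hat{\mathcal{A}})=\{0\}\times\nul(\hat B^T)$. This space lies in $\nul(\hat{\mathcal{A}}_-)$ and so is orthogonal to $v$. Thus the limit annihilates $v$, and the bound follows from $|\gamma|=1$. For $H=\alpha(A+A^T)$ we have $\chi=1$.
\end{proof}

\section{Sharpness and eigenvalue distribution}\label{S4}

The construction below starts from the triangular part of a Fourier projector. This is the mechanism behind the Toeplitz examples of Kahan \cite{K73,K75}. We then join the triangular matrix to its adjoint, which produces a zero $(2,2)$-block at the price of a factor two. By Theorem \ref{T2}, this price cannot be avoided.

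\begin{thm}\label{T5}
Let $\tau_0\geqslant0$, $\beta>0$ and an even integer $r\geqslant2$ be given. Put $N=\lceil r(\pi\tau_0+2)\rceil$ and $n=4N-r$. There exist a positive definite $A\in\mathbb{R}^{n\times n}$, a matrix $B\in\mathbb{R}^{(r+1)\times n}$ of rank $r$ and a number $\alpha>0$ such that the MGSS method with the shifts \eqref{shifts} has $\tau=\tau_0$, while
\[
\eta\geqslant\tau_0+\frac1{2\pi}\log\frac r2.
\]
\end{thm}
\begin{proof}
Let $q=r/2$ and $\delta=q/(2N)\leqslant1/8$. Define $E,Y\in\mathbb{C}^{N\times N}$ by
\[
E_{jk}=\frac1N\sum_{l=1}^qe^{2\pi il(j-k)/N},\qquad
Y_{jk}=\begin{cases}E_{jk},&j>k,\\ \delta+i(1-\delta)\tau_0,&j=k,\\ 0,&j<k.\end{cases}
\]
The matrix $E$ is an orthogonal projector of rank $q$ with diagonal entries $2\delta$, and so $Y+Y^*=E$. Put
\[
X=\begin{pmatrix}Y&E\\0&Y^*\end{pmatrix},\qquad P_0=\frac{X+X^*}2=\frac12\begin{pmatrix}E&E\\E&E\end{pmatrix}.
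\]
Then $P_0$ is the orthogonal projector onto the $q$-dimensional space $\{(v;v):v\in\ran(E)\}$. For $v,w\in\ran(E)$ we have
\[
(w;w)^*X(v;v)=w^*(Y+E+Y^*)v=2w^*v=(w;w)^*(v;v).
\]
Thus $I-X$ has the Hermitian part $I-P_0$ and satisfies $P_0(I-X)P_0=0$. In an orthonormal basis adapted to $\nul(P_0)\oplus\ran(P_0)$ it takes the form
\begin{equation}\label{Tc}
\begin{pmatrix}I+K_0&G_0^*\\-G_0&0\end{pmatrix},\qquad K_0^*=-K_0,\quad G_0\in\mathbb{C}^{q\times(2N-q)}.
\end{equation}
Since $Y$ is triangular, the eigenvalues of this matrix are $(1-\delta)(1\pm i\tau_0)$. They are nonzero, so $G_0$ has rank $q$.

Next we estimate $\|K_0\|$. The unit vector $v_0=N^{-1/2}(1,\ldots,1)^T$ satisfies $Ev_0=0$. Hence $(v_0;0)\in\nul(P_0)$ and $\|K_0\|\geqslant\Im(v_0^*Yv_0)$. If $z^N=1$ and $z\neq1$, then $\sum_{d=1}^{N-1}(N-d)z^d=-N-N/(z-1)$. Taking imaginary parts at $z=e^{2\pi il/N}$, we find
\begin{align*}
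\Im(v_0^*Yv_0)&=(1-\delta)\tau_0+\frac1{N^2}\sum_{l=1}^q\sum_{d=1}^{N-1}(N-d)\sin\frac{2\pi ld}N\\
&=(1-\delta)\tau_0+\frac1{2N}\sum_{l=1}^q\cot\frac{\pi l}N.
\end{align*}
We use $\cot x\geqslant1/x-2/\pi$ on $(0,\pi/2]$, the estimate $\sum_{l\leqslant q}1/l\geqslant\log q+\frac12$, and $N\geqslant2q(\pi\tau_0+2)$. This gives
\begin{equation}\label{K0}
\|K_0\|\geqslant\tau_0+\frac{\log q}{2\pi}+\frac1{4\pi}-\frac qN\cdot\frac{\pi\tau_0+2}{2\pi}\geqslant\tau_0+\frac{\log q}{2\pi}.
\end{equation}

Now replace each entry $z$ of \eqref{Tc} by the block $\left(\begin{smallmatrix}\Re z&-\Im z\\ \Im z&\Re z\end{smallmatrix}\right)$. This operation turns adjoints into transposes, and turns a square matrix $M$ into one that is unitarily similar to $\diag(M,\overline M)$. We obtain a real matrix $T$ of the form \eqref{T}, with $G\in\mathbb{R}^{r\times n}$, with $\|K\|=\|K_0\|$, and with the eigenvalues $(1-\delta)(1\pm i\tau_0)$.

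It remains to realize $T$ with the shifts \eqref{shifts}. Put
\[
a=\frac1{(1-\delta)\sqrt{1+\tau_0^2}},\qquad\alpha=\frac1{2a},\qquad\hat B=\begin{pmatrix}aG\\0\end{pmatrix}\in\mathbb{R}^{(r+1)\times n}.
\]
Choose $\varepsilon>0$ with $\varepsilon\beta\|\hat B\|^2<1$, and define
\[
A=\varepsilon a(I+K),\qquad Q=\alpha(I-\varepsilon\beta\hat B\hat B^T)^{-1},\qquad B=\sqrt\varepsilon\,Q^{1/2}\hat B.
\]
Then $H=\alpha(A+A^T)=\varepsilon I$ and $\beta BB^T=\varepsilon\beta Q\hat B\hat B^T=Q-\alpha I$. Hence \eqref{shifts} holds, and $\hat{\mathcal{A}}=\diag(aT,0)$. Every $a\zeta_j$ has modulus $1$ and real part $(1+\tau_0^2)^{-1/2}$, so Eq.\ \eqref{tau} gives $\tau=\tau_0$. Since $\eta=\|K\|$, the bound on $\eta$ is \eqref{K0}.
\end{proof}

Direct sums of $k$ copies of these problems show that the coefficient $1/(2\pi)$ of $\log(r/k)$ in Theorem \ref{T2} is best possible for each $k$. For $k=1$ we record the result as follows.

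\begin{cor}\label{C1}
For $r\geqslant2$ and $0\leqslant\theta<1$, let $\eta^\star(r,\theta)$ be the supremum of $\eta$ over all problems \eqref{sys} with $1\leqslant\operatorname{rank}(B)\leqslant r$ for which some $H=\alpha(A+A^T)$ and some SPD matrix $Q$ give $\vartheta(\Gamma)\leqslant\theta$. Then
\[
\frac1{2\pi}\log\Big\lfloor\frac r2\Big\rfloor\leqslant\eta^\star(r,\theta)-\frac{2\theta}{1-\theta^2}\leqslant\ell(r).
\]
Hence, as $r\to\infty$ and uniformly in $\theta$,
\[
\eta^\star(r,\theta)=\frac{2\theta}{1-\theta^2}+\frac1{2\pi}\log r+O(\log\log r).
\]
The same bounds hold if only singular problems and shifts of the form \eqref{shifts} are admitted.
\end{cor}

The two bounds differ by less than $1$ for all $2\leqslant r\leqslant10^{12}$. The eigenvalue $1$ of $\Gamma$ is semisimple, so $\vartheta(\Gamma)=0$ means that the method reaches a solution in finitely many steps from every initial guess. The case $\theta=0$ is therefore the threshold for finite termination.

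We turn to the preconditioner $\mathcal{K}=\Omega+\mathcal{A}$. It is shown in \cite{SR} that $\sigma(\mathcal{K}^{-1}\mathcal{A})$ lies in the disc $|\mu-\frac12|\leqslant\frac12$. For symmetric $A$, conditions under which saddle point matrices of the form \eqref{sys} have a real spectrum are given in \cite{BS,LR}. The next corollary shows how far the disc can be shrunk, and how much nonsymmetry a real spectrum can tolerate.

\begin{cor}\label{C2}
Under the assumptions of Theorem \ref{T2}, the matrix $\mathcal{K}^{-1}\mathcal{A}$ has a nonzero eigenvalue $\mu$ with
\[
\Big|\mu-\frac12\Big|\geqslant\frac12\tan\Big(\frac12\arctan\big(\eta-\ell(r)\big)\Big).
\]
If all eigenvalues of $\mathcal{K}^{-1}\mathcal{A}$ are real, then $\eta\leqslant\ell(r)$. On the other hand, for each even $r\geqslant2$ there are a problem with $\eta\geqslant\frac1{2\pi}\log(r/2)$ and shifts of the form \eqref{shifts} such that $\sigma(\mathcal{K}^{-1}\mathcal{A})=\{0,\frac12\}$.
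\end{cor}
\begin{proof}
We have $\mathcal{K}^{-1}\mathcal{A}=\frac12(I-\Gamma)$ and $\vartheta=\tan(\frac12\arctan\tau)$, so the first claim follows from Theorem \ref{T2}. The nonzero eigenvalues are $a\zeta_j/(1+a\zeta_j)$. They are all real only if $\omega=0$, and then Theorem \ref{T2} gives $\eta\leqslant\ell(r)$. The last claim is Theorem \ref{T5} with $\tau_0=0$.
\end{proof}

\section{Examples}\label{S5}

\begin{example}\rm
Let $A=\nu A_0+A_1$, where $A_0$ is SPD and $A_1\neq0$ is skew-symmetric. This is the form of a Galerkin discretization of the Oseen equations with viscosity $\nu$ and a skew-symmetric convection term. Here $\eta=c/\nu$ with $c=\rho(A_0^{-1}A_1)$. Let $\vartheta_{\rm opt}$ be the infimum of $\vartheta$ over all $H=\alpha(A+A^T)$ and all SPD matrices $Q$. Since $\vartheta=1-1/\tau+O(\tau^{-2})$, the bounds \eqref{main} give, for fixed $A_0$, $A_1$ and $B$,
\[
\frac\nu{2c}-O(\nu^2)\leqslant1-\vartheta_{\rm opt}\leqslant\frac\nu c+O(\nu^2),\qquad\nu\to0.
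\]
Thus no second shift makes this iteration robust with respect to the viscosity. The logarithmic term is small for practical sizes. For instance, $\ell(r)<3.01$ when $r\leqslant10^6$, and every problem with such a rank and with $\eta=100$ has $0.989<\vartheta_{\rm opt}<0.996$.
\end{example}

\begin{example}\rm
The restriction on $H$ in Theorem \ref{T2} cannot be dropped. For $0<s<1$ take
\[
A=\begin{pmatrix}2&4s&0\\0&2&0\\0&0&1\end{pmatrix},\qquad B=\diag(1,1,0).
\]
Then $A$ is positive definite, $r=2$ and $\eta=s/\sqrt{1-s^2}$. We have
\[
\det(zI-\mathcal{A})=\det(z^2I-zA+B^TB)=z(z-1)^5.
\]
So the GSS method with $H=Q=I$ has $\vartheta=0$ for every $s$. In contrast, with $H=\alpha(A+A^T)$ every choice of $\alpha$ and $Q$ gives $\tau\geqslant\eta-0.78$, and hence $\vartheta_{\rm opt}\to1$ as $s\to1$. As a stationary method, MGSS with the shifts \eqref{shifts} can therefore be arbitrarily slower than GSS. This does not contradict the experiments in \cite{SR}, where both splittings serve as preconditioners for GMRES.
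\end{example}

\section{Conclusion}\label{S6}

For the first shift $H=\alpha(A+A^T)$, the best value of $2\vartheta/(1-\vartheta^2)$ attainable by the MGSS method lies between $\eta-\ell(r)$ and $\sqrt{4\eta^2+3}$ on every problem \eqref{sys}. The most that a second shift can gain over the value $\eta$ is $\frac1{2\pi}\log r+O(\log\log r)$, and the leading term is already reached within the family \eqref{shifts}. A substantially faster iteration for strongly nonsymmetric problems thus requires a different first shift. We have not determined whether the term $\log\log r$ can be replaced by a constant, nor whether the factor two between the bounds \eqref{main} can be reduced.

\end{document}
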